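\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\X}{\mathcal X}
\newcommand{\Stk}{\mathcal P}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Egalitarian Combinatorial Assignment in Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a university packs its courses and dorms into bundles in advance and lets students pick one package each in random order. With a continuum of students and arbitrary strict preferences over bundles, there is always a stock of packages, depending on the distribution of preferences, that makes this procedure ordinally efficient, ex-ante envy-free, and ex-post \emph{egalitarian}: no group can repackage its goods so that every new bundle is preferred by some member to her own. Egalitarian allocations are Pareto efficient and give exact groupwise maximin shares. Any envy in them disappears on removing \emph{any} good that the envious student would like to add. In finite markets the same guarantees hold after changing each capacity by at most $2L-1$ units, where $L$ is the largest bundle size. An egalitarian allocation exists with no change in capacities if students take one dorm each and agree on the ranking of course schedules.
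\end{abstract}

\noindent\textbf{Keywords}: Combinatorial Allocation, Serial Dictatorship, Fair Division.\\
\noindent\textbf{JEL Codes}: D47, D63.

\section{Introduction}

A designer who must give several scarce goods to each of many people, and who cannot use money, has two main tools. Random serial dictatorship (RSD) lines people up and lets each take her favorite bundle from what remains. It is easy to play and Pareto efficient, but the front of the line takes the best of everything. Competitive mechanisms with nearly equal budgets \citep{budish,ntv} are fairer: envy disappears once \emph{some} good is removed from the envied bundle. That good may be the most valuable one, however. Of two students with identical preferences, one can still receive both the better course and the better dorm.

\citet{gao} asks whether one mechanism can be efficient, as fair as the competitive mechanisms, and as simple as serial dictatorship. Gao's proposal, paired serial dictatorship, lets a student trade an early turn for courses against a late turn for dorms. Gao shows, for a continuum of students, that equilibria in which tie-breaking has no effect are efficient and envy-free, and observes that such equilibria need not exist. The example below shows that this gap cannot be closed by choosing the two orders more cleverly.

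This paper keeps a single random order and changes what is on offer. Under \emph{packaged serial dictatorship}, the designer packs the goods into bundles, and each student takes her favorite remaining package when her turn comes. With a continuum of students and any strict preferences over bundles, some stock of packages makes this procedure efficient and gives it stronger ex-post fairness guarantees than those established for the competitive mechanisms (Theorem~\ref{main}). Efficiency is measured against every way of allocating the goods, including those that break the packages open.

One condition captures the ex-post guarantees. Say that a student \emph{wants} a bundle if she prefers it to her own. An allocation is \emph{egalitarian} if every way for a group to repackage its goods creates a bundle that nobody in the group wants. This implies Pareto efficiency and exact maximin shares within every group. It implies that nobody envies both the courses and the dorm of another student. It also implies that envy disappears on removing \emph{any} good that the envious student would like to add. When preferences are identical, the condition selects the leximin allocations. Our main result extends these properties of leximin to arbitrary strict preferences, together with ordinal efficiency and ex-ante envy-freeness.

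Leximin needs a common scale on which to compare bundles, and the queue supplies one. Each package runs out at some time, and a student can only want packages that ran out before her own did. The designer should therefore avoid stocking packages that run out late. Since these times themselves depend on the stock, we find a fixed point for an exponential penalty on lateness and then let the penalty become infinitely steep.

In a finite market an egalitarian allocation can fail to exist. Changing each capacity by at most $2L-1$ units, where $L$ is the largest bundle size, restores the guarantees (Theorem~\ref{finite}). For four courses and a dorm this is nine seats, however many students there are. If students take one dorm each and agree on the ranking of course schedules, an egalitarian allocation exists at the given capacities (Theorem~\ref{exact}). Finally, with one course and one dorm per student and separable preferences, every egalitarian allocation arises from two serial dictatorships run in opposite orders (Proposition~\ref{paired}). The reversal of priorities in Gao's mechanism is thus the two-good case of the egalitarian condition.

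The mechanism is simple for students, who make one choice each. It is demanding for the designer, who must know or elicit the distribution of preferences, and our general existence proof gives no efficient algorithm.

After the example, Section~\ref{lit} discusses related work. Section~\ref{model} defines the mechanism, Section~\ref{welfare} gives its guarantees, Section~\ref{fin} treats finite markets, and Section~\ref{conc} concludes. Appendix A constructs the stock, and Appendix B contains the other proofs.

\subsection{A Motivating Example}

There is a unit mass of students, two courses $a$ and $b$, and a good dorm $g$. Each of the three goods has capacity $1/2$. Students without $g$ live in a standard dorm, which is plentiful and worth zero. Utilities are additive. Half of the students value $(a,b,g)$ at $(10,1,3)$, and the other half at $(1,10,3)$.

If courses are assigned by serial dictatorship, in any order, then half of the students take both courses and half get none. There are two cases.
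\begin{enumerate}
\item A positive mass of students get both courses and $g$. Then a positive mass get nothing, and they envy the former in both markets.
\item The good dorm goes to the students without courses. Then there are positive masses of students of opposite types in the two halves. If the student with both courses trades her less valuable one for the dorm, her utility rises from $11$ to $13$ and her partner's from $3$ to $10$.
\end{enumerate}
So no choice of orders is both efficient and free of envy in both markets at once.

Now stock a mass $1/4$ of each of the packages $\{a,g\}$, $\{b,g\}$, $\{a\}$ and $\{b\}$, and run RSD once. Everyone receives her favorite course, and the first half of the line also receives $g$. A student with one good wants only bundles with at least two, and a student with two goods wants only the bundle with all three. No group has enough goods to make only wanted bundles, so the allocation is egalitarian.

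\section{Related Literature}\label{lit}

The closest work is on competitive mechanisms. The approximate competitive equilibrium of \citet{budish} clears the market approximately, bounds envy by a single good (EF1), and gives an approximate maximin share computed as though there were one more agent. \citet{ntv} use random incomes to obtain ordinal efficiency, ex-ante envy-freeness and ex-post EF1 together, exceeding each capacity by at most $L-1$. They build on \citet{npv}, who obtain the two ex-ante properties. We retain these three properties and add the egalitarian condition, at the cost of a capacity bound about twice as large. \citet{eev} construct approximately envy-free and incentive compatible mechanisms that, like ours, use the population distribution of types.

Our fairness conclusions are stated in terms from fair division. Envy-freeness up to any positively valued good (EFX) and pairwise maximin shares appear in \citet{ckmpsw}, and groupwise maximin shares in \citet{gmms}. \citet{pr} show that leximin is EFX and Pareto efficient for identical, strictly increasing valuations. With heterogeneous preferences and one unit of each good, much of this is impossible. Pairwise maximin allocations need not exist \citep{aziz}. Efficiency conflicts with EFX for positive additive valuations \citep{mrt} and with EF1 for submodular ones \citep{ms}. Ex-ante envy-freeness in the stochastic dominance sense conflicts with ex-post EFX \citep{kavitha}. Our results show that these conflicts disappear in large markets. \citet{brs} also adjust supply, duplicating goods to obtain exact maximin shares; their guarantee concerns shares alone.

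We also draw on work on serial dictatorship and drafts. With a continuum of students, RSD coincides with the eating procedure of \citet{bm}; see \citet{ck}. We use its standard description by run-out times. \citet{cy} characterize a reversing draft through principles of compensation. Our rounding argument is that of \citet{bf}, used much as \citet{npv} use iterative rounding. The algorithm behind Theorem~\ref{exact} combines the envy cycles of \citet{lmms} with the idea, familiar from fair division with money \citep{adg}, of raising the compensation attached to an unwanted object.

\section{Model}\label{model}

There is a finite set $\mathcal G$ of goods, and good $g$ has capacity $q(g)\ge0$. A finite set $\X\subseteq\mathbb Z_{\ge0}^{\mathcal G}$ lists the possible \emph{bundles}, each of which contains at most $L\ge1$ units in total. In the leading application a bundle is a set of courses and a dorm. Each student has a strict ranking of $\X$. We assume neither separability nor monotonicity.

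Until Section~\ref{fin} there is a unit mass of students. Let $\Theta$ be the set of rankings present, and let $\mu_\theta>0$ be the share of ranking $\theta$. Each student draws a uniform turn $r\in[0,1)$. We identify her with the pair $(\theta,r)$ and give $\Theta\times[0,1)$ the product measure.

A \emph{stock} is a probability distribution $\nu$ on $\X$ that respects capacities:
\[
\sum_{x\in\X}\nu(x)\,x_g\le q(g)\qquad\text{for all }g\in\mathcal G.
\]
Let $\Stk$ be the polytope of stocks. We assume that it is nonempty, as it is whenever $\X$ contains the empty bundle. An \emph{allocation} is a measurable map $m$ from students to $\X$ whose distribution lies in $\Stk$.

\emph{Packaged serial dictatorship} has three steps.
\begin{enumerate}
\item The designer chooses a stock $\nu$.
\item Students draw their turns.
\item In increasing order of turns, each student takes her favorite package still in stock.
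\end{enumerate}
An individual student has no effect on the stock, so she can do no better than to take her favorite remaining package.

To describe the right stock, give each bundle $x$ a \emph{closing time} $\tau_x\in[0,1]$, and suppose that a student with turn $r$ takes her favorite bundle among those with $\tau_x>r$. The resulting demand for $x$ is
\[
D_x(\tau)=\sum_{\theta\in\Theta}\mu_\theta\Big(\tau_x-\max_{y\succ_\theta x}\tau_y\Big)^+,
\]
where a maximum over the empty set is zero. Bundles that are not stocked have closing times too.

\begin{definition}\label{bal}
A stock $\nu$ is \textbf{balanced} if there are closing times $\tau$ such that:
\begin{enumerate}
\item[(B1)] $\nu=D(\tau)$;
\item[(B2)] for every $t$ and every stock $\nu'$, if $\nu'(x)\le\nu(x)$ for all $x$ with $\tau_x\ge t$, then $\nu'(x)=\nu(x)$ for all such $x$.
\end{enumerate}
\end{definition}

The first condition is market clearing. The second says that the designer cannot replace some late-closing packages entirely by earlier-closing ones.

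\begin{proposition}[Existence of a Balanced Stock]\label{exist}
Every continuum economy has a balanced stock.
\end{proposition}

\section{Welfare}\label{welfare}

At an allocation $m$, student $i$ \emph{wants} $x$ if $x\succ_i m(i)$. The next definition applies to finite markets as well. In the continuum, a group must have positive measure, and a bundle counts as held or wanted in the group only if a positive measure of its members hold or want it.

\begin{definition}\label{egal}
A nonempty group $S$ \textbf{objects} to $m$ if there is an allocation $m'$, equal to $m$ outside $S$, such that every bundle held in $S$ under $m'$ is wanted at $m$ by some member of $S$. An allocation is \textbf{egalitarian} if no group objects to it.
\end{definition}

The member who wants a bundle need not be the one who receives it. In a Pareto improvement, each member wants her own new bundle. In a complaint about maximin shares, one member wants all the new bundles. The definition excludes both of these and every case in between.

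\begin{proposition}[Ex-Post Guarantees]\label{guar}
Let $m$ be egalitarian. Then the following hold, in the continuum after discarding a null set of students.
\begin{enumerate}
\item[(a)] The allocation $m$ is Pareto efficient.
\item[(b)] Each student weakly prefers her bundle to the one she ranks lowest in any allocation. The same holds for any division of the goods of a finite group containing her into one bundle per member.
\item[(c)] If $i\ne j$ and $y,y'\in\X$ satisfy $y+y'=m(i)+m(j)$ and $y\succ_i m(i)$, then $m(i)\succeq_i y'$.
\end{enumerate}
In the continuum, $m$ also satisfies EF1:
\begin{enumerate}
\item[(d)] If $\X$ is closed under removing goods and $i$ wants $m(j)$, then $m(i)\succeq_i m(j)-g$ for some good $g$ in $m(j)$.
\end{enumerate}
\end{proposition}

Part (b) gives exact maximin shares, in the whole market and in every group. Part (c) says that if $i$ would gain from an exchange with $j$, then she does not want what $j$ would be left with. When the exchange moves one good from $j$ to $i$, this is EFX for the goods that $i$ would like to add. When it swaps two courses, it is the corresponding property for fixed course loads. When it swaps dorms and preferences are separable, it says that $i$ does not envy $j$ in both markets.

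\subsection{Efficiency and Fairness}

Before turns are drawn, a student of type $\theta$ faces a lottery $p_\theta$ over $\X$. A profile of lotteries is \emph{feasible} if its expected use of each good is within capacity. A feasible profile is \emph{ordinally efficient} if no other feasible profile first-order stochastically dominates it for every type. It is \emph{ex-ante envy-free} if each type's lottery dominates every other type's under her own ranking.

\begin{theorem}[Efficiency and Fairness]\label{main}
In every continuum economy with strict preferences, there is a stock from which packaged serial dictatorship yields an egalitarian allocation and lotteries that are ordinally efficient and ex-ante envy-free. Every balanced stock has this property.
\end{theorem}

Every bundle that a student wants closes strictly before her own. If a group objected, all its new bundles would therefore close before the latest-closing bundle it now holds. This is the kind of replacement that (B2) rules out.

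\subsection{Comparison with Competitive Mechanisms}

Nearly equal budgets do not imply these guarantees. Take two courses $c_1,c_0$ and a good dorm $g$, each of capacity $1/4$. All students rank
\[
\{c_1,g\}\succ\{c_1\}\succ\{c_0,g\}\succ\{c_0\}\succ\emptyset,
\]
with every other bundle below $\emptyset$. Let budgets be uniform on $[1,1+8\varepsilon]$, and price $c_1$, $c_0$ and $g$ at $1+6\varepsilon$, $1+4\varepsilon$ and $\varepsilon$. Each of the four best bundles is bought by a mass $1/8$, so markets clear. This is a competitive equilibrium from random incomes in the sense of \citet{ntv}, for every $\varepsilon>0$.

A student with $\{c_0\}$ envies a student with $\{c_1,g\}$ in both markets, and still envies her after $g$ is removed. An egalitarian allocation instead gives $\{c_1\}$ to a quarter of the students and $\{c_0,g\}$ to another quarter.

\section{Finite Markets}\label{fin}

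Now let there be a set $N$ of $n$ students and integer capacities. An allocation is a map $m:N\to\X$ with $\sum_i m(i)\le q$, and we assume that one exists. The ex-ante notions are defined as before, with one lottery for each student.

Egalitarian allocations need not exist. Arrange four goods, one unit of each, in a $2\times2$ grid. Let one student's two favorite bundles be the rows, and let the other's be the columns. By Proposition~\ref{guar}(b), the first must receive a row and the second a column, which is impossible.

\subsection{Adjusting Capacities}

\begin{theorem}[Nearly Feasible Implementation]\label{finite}
In every finite market with strict preferences and bundles of at most $L$ units, there is a lottery over maps $m:N\to\X$ with the following properties.
\begin{enumerate}
\item Every $m$ in its support is an egalitarian allocation for some integer capacities $q^m$ with $|q^m(g)-q(g)|\le2L-1$ for all $g$. It also satisfies Proposition~\ref{guar}(d).
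\item In every such $m$, each student receives at least her maximin share under the original capacities: she weakly prefers her bundle to the one she ranks lowest in any allocation for $q$.
\item The students' lotteries are ex-ante envy-free, and they are feasible and ordinally efficient for the original capacities.
\end{enumerate}
\end{theorem}

The proof rounds the outcome of Theorem~\ref{main}. The rounding preserves fairness exactly, because the same closing times certify every assignment that gives each student a bundle in the support of her lottery.

The bound is useful when capacities are large relative to $L$, as in course allocation. It says little when there is one unit of each good. If capacities may not be exceeded, each is at least $2L-1$, and the empty bundle is allowed, then the designer can first withhold $2L-1$ units of each good. The outcome is then feasible, and it is egalitarian for capacities at most $4L-2$ below the true ones.

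\subsection{Common Rankings}

Suppose that $\X=\mathcal B\times\mathcal D$. Each student receives exactly one dorm from $\mathcal D$ and a course schedule from an arbitrary family $\mathcal B$. Students \emph{agree on schedules} if there is a linear order on $\mathcal B$ such that, in any fixed dorm, every student prefers higher schedules. They may differ freely in how they rank dorms and in how they trade schedules against dorms.

\begin{theorem}[Exact Capacities]\label{exact}
Every finite market with $\X=\mathcal B\times\mathcal D$ in which students have strict preferences and agree on schedules has an egalitarian allocation at its given capacities.
\end{theorem}

The proof is an algorithm. Every student starts with the worst schedule. Students trade along envy cycles, and a student whom nobody envies has her schedule raised by one step. When that is impossible, she leaves with what she holds. This theorem makes no ex-ante claim.

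\subsection{Paired Serial Dictatorship}

Finally, suppose that each student takes exactly one course and one dorm, and that preferences are \emph{separable}: she has a strict ranking in each market, and improving either good improves her bundle. The \emph{paired outcome} of an order of the students results from serial dictatorship for courses in that order and for dorms in the opposite order.

\begin{proposition}[Egalitarian Allocations Are Paired]\label{paired}
In a finite market of this kind, every egalitarian allocation is the paired outcome of some order.
\end{proposition}

\begin{corollary}\label{cor}
In a finite market of this kind, some order has a Pareto efficient paired outcome after each capacity is changed by at most three. If all students rank dorms alike, or all rank courses alike, then no change is needed and such an order can be found in polynomial time.
\end{corollary}

The order here is chosen by the designer from the students' preferences. We do not claim that it arises in equilibrium in the signaling game of \citet{gao}.

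\section{Conclusion}\label{conc}

In a large market, the inequality of random serial dictatorship can be limited through the choice of packages. With a suitable stock, one random queue is efficient and meets ex-post standards that nearly equal budgets do not guarantee.

Three questions remain open. The first is whether a balanced stock can be computed quickly for the preference languages used in practice, or learned from the run-out times of earlier years. The second is the smallest capacity adjustment that suffices in Theorem~\ref{finite}. The third is whether Corollary~\ref{cor} needs any adjustment when students disagree in both markets. We have neither a proof nor a counterexample for that case.

\begin{thebibliography}{99}

\bibitem[Alkan et al.(1991)]{adg} Alkan, A., G. Demange, and D. Gale (1991). Fair allocation of indivisible goods and criteria of justice. \emph{Econometrica} 59, 1023--1039.

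\bibitem[Aziz(2026)]{aziz} Aziz, H. (2026). Pairwise maximin share allocations need not exist. arXiv:2609.06282.

\bibitem[Barman et al.(2018)]{gmms} Barman, S., A. Biswas, S. K. Krishnamurthy, and Y. Narahari (2018). Groupwise maximin fair allocation of indivisible goods. \emph{Proceedings of AAAI}.

\bibitem[Barman et al.(2025)]{brs} Barman, S., S. Rammohan, and A. Sethia (2025). Exact maximin share fairness via adjusted supply. arXiv:2502.03789.

\bibitem[Beck and Fiala(1981)]{bf} Beck, J., and T. Fiala (1981). ``Integer-making'' theorems. \emph{Discrete Applied Mathematics} 3, 1--8.

\bibitem[Bogomolnaia and Moulin(2001)]{bm} Bogomolnaia, A., and H. Moulin (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory} 100, 295--328.

\bibitem[Budish(2011)]{budish} Budish, E. (2011). The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy} 119, 1061--1103.

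\bibitem[Caragiannis et al.(2019)]{ckmpsw} Caragiannis, I., D. Kurokawa, H. Moulin, A. D. Procaccia, N. Shah, and J. Wang (2019). The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation} 7(3), Article 12.

\bibitem[Che and Kojima(2010)]{ck} Che, Y.-K., and F. Kojima (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. \emph{Econometrica} 78, 1625--1672.

\bibitem[Chernulich and Yenmez(2026)]{cy} Chernulich, A., and M. B. Yenmez (2026). Who picks first? Compensatory fairness when equal division is impossible. arXiv:2611.09685.

\bibitem[Echenique et al.(2026)]{eev} Echenique, F., A. Erlanson, and A. Vakarova (2026). Fairness and incentives in combinatorial assignment. arXiv:2611.31557.

\bibitem[Gao(2025)]{gao} Gao, E. (2025). Simple paired combinatorial assignment. arXiv:2501.02686.

\bibitem[Kavitha et al.(2025)]{kavitha} Kavitha, T., S. Panchapakesan, R. Vaish, V. Viswanathan, and J. Yadav (2025). Best-of-both-worlds guarantees with fairer endings. arXiv:2507.16209.

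\bibitem[Lipton et al.(2004)]{lmms} Lipton, R. J., E. Markakis, E. Mossel, and A. Saberi (2004). On approximately fair allocations of indivisible goods. \emph{Proceedings of ACM EC}, 125--131.

\bibitem[Mackenzie and Suzuki(2026)]{ms} Mackenzie, S., and M. Suzuki (2026). When one good is not enough: EF1 and Pareto optimality are not compatible for submodular valuations. arXiv:2607.17811.

\bibitem[Mahabadi et al.(2026)]{mrt} Mahabadi, S., P. Ramakrishnan, and J. Tarnawski (2026). Pareto inefficiency of EFX. arXiv:2610.29201.

\bibitem[Nguyen et al.(2016)]{npv} Nguyen, T., A. Peivandi, and R. Vohra (2016). Assignment problems with complementarities. \emph{Journal of Economic Theory} 165, 209--241.

\bibitem[Nguyen et al.(2025)]{ntv} Nguyen, T., A. Teytelboym, and S. Vardi (2025). Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198.

\bibitem[Plaut and Roughgarden(2020)]{pr} Plaut, B., and T. Roughgarden (2020). Almost envy-freeness with general valuations. \emph{SIAM Journal on Discrete Mathematics} 34, 1039--1068.

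\end{thebibliography}

\appendix

\section*{Appendix A: Mechanism Details and Existence}

For $\delta\in\mathbb R^{\X}$, write $U_g(\delta)=\sum_x\delta(x)x_g$ for its use of good $g$.

A package $x$ is \emph{in stock} at time $r$ if $\nu(x)$ exceeds the mass of students with earlier turns who took it. Each type's choice is constant until the next package runs out, so the outcome is uniquely determined one run-out at a time. There are finitely many run-outs, and a stock of mass one lasts until time one.

Given $\tau$, bundle $x$ is type $\theta$'s favorite in $\{y:\tau_y>r\}$ exactly when
\[
\max_{y\succ_\theta x}\tau_y\le r<\tau_x .
\]
For each $\theta$ these intervals partition $[0,\max_x\tau_x)$. Hence
\begin{equation}\label{total}
\sum_xD_x(\tau)=\max_x\tau_x .
\end{equation}

\begin{lemma}\label{outcome}
If a stock $\nu$ equals $D(\tau)$, then the mechanism gives student $i=(\theta,r)$ her favorite bundle $m(i)$ in $\{x:\tau_x>r\}$. In particular,
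\begin{equation}\label{key}
y\succ_i m(i)\quad\Longrightarrow\quad\tau_y<\tau_{m(i)}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{total}, $\max_x\tau_x=1$. So the stated map $m$ is defined for every student, and its distribution is $\nu$. Suppose that students choose according to $m$, and fix $i=(\theta,r)$. Every $y\succ_i m(i)$ has $\tau_y\le r<\tau_{m(i)}$. All students who take such a $y$ come before $r$, so $y$ is out of stock at $r$. Type $\theta$ takes $m(i)$ throughout $[r,\tau_{m(i)})$, so $m(i)$ is in stock at $r$. Thus every student takes her favorite package in stock, and $m$ is the outcome.
\end{proof}

\subsubsection*{PROOF OF PROPOSITION \ref{exist}}

\begin{proof}
\textbf{Step One: A Fixed Point for Each Penalty.}
Fix an integer $k\ge1$. On the compact convex set $\Stk\times[0,1]^{\X}$, consider the correspondence that sends $(\nu,\tau)$ to
\[
\operatorname*{arg\,min}_{\nu'\in\Stk}\ \sum_x\nu'(x)e^{k\tau_x}
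\quad\times\quad
\operatorname*{arg\,max}_{\tau'\in[0,1]^{\X}}\ \sum_x\tau'_x\big(\nu(x)-D_x(\tau)\big).
\]
Both objectives are jointly continuous, and each is linear in the variable being chosen. The correspondence therefore has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point $(\nu^k,\tau^k)$.

If $\nu^k(x)<D_x(\tau^k)$, then $\tau^k_x=0$ and so $D_x(\tau^k)=0$, which is impossible. Hence $\nu^k\ge D(\tau^k)$. If the inequality were strict at some $x$, then $\tau^k_x=1$. By \eqref{total}, both vectors would then sum to one, a contradiction. Thus $\nu^k=D(\tau^k)$.

\medskip\noindent\textbf{Step Two: The Limit.}
Pass to a subsequence along which $(\nu^k,\tau^k)$ converges to some $(\nu,\tau)$. Then $\nu\in\Stk$, and (B1) holds by continuity of $D$.

Suppose that (B2) fails for some $t$ and $\nu'$, and let $\delta=\nu'-\nu$. Then $\delta(x_0)<0$ for some $x_0$ with $\tau_{x_0}\ge t$, and every $y$ with $\delta(y)>0$ has $\tau_y<t$.

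We claim that $\nu^k+\delta/2\in\Stk$ for all large $k$. Its coordinates sum to one. A coordinate with $\delta(x)\ge0$ is nonnegative, and a coordinate with $\delta(x)<0$ converges to $\nu(x)+\delta(x)/2>\nu'(x)\ge0$. A good with $U_g(\delta)\le0$ stays within capacity. For a good with $U_g(\delta)>0$, the use converges to $U_g(\nu)+U_g(\delta)/2<U_g(\nu')\le q(g)$. This proves the claim.

Since $\nu^k$ minimizes the penalty, $\sum_x\delta(x)e^{k\tau^k_x}\ge0$ for all large $k$. Dividing by $e^{k\tau^k_{x_0}}$ and dropping the other negative terms gives
\[
0\le\delta(x_0)+\sum_{y:\,\delta(y)>0}\delta(y)\,e^{k(\tau^k_y-\tau^k_{x_0})}.
\]
Each difference $\tau^k_y-\tau^k_{x_0}$ has a strictly negative limit. The right side therefore converges to $\delta(x_0)<0$, a contradiction.
\end{proof}

\section*{Appendix B: Omitted Proofs}

\subsubsection*{PROOF OF PROPOSITION \ref{guar}}

\begin{proof}
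For (a), suppose that $m'$ Pareto dominates $m$, and let $S$ be the set of students whose bundles change. Preferences are strict, so each of them wants her new bundle. Thus $S$ objects.

In the continuum, sort students into finitely many classes by ranking and bundle, and discard the null classes. Any finite list of remaining students, \emph{with repetitions allowed}, can be represented by disjoint sets of equal positive measure drawn from their classes. A redivision of goods among the list then gives a redivision among these sets.

For (b), if a student wanted every bundle of the allocation or division in question, then the whole population or the group would object. Part (c) is (b) for the group $\{i,j\}$.

For (d), suppose that $i$ wants $m(j)$. By (b) for the group $\{i\}$, this bundle is not empty. List its units as $g_1,\dots,g_\ell$. Take $\ell$ copies of $j$ and one copy of $i$. Give the $s$th copy of $j$ the bundle $m(j)-g_s$, and give $i$ the removed units, which form $m(j)$. If $i$ wanted every $m(j)-g_s$, this group would object.
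\end{proof}

We also verify the remark that, with identical preferences, egalitarian means leximin. An objection replaces the bundles of $S$ by bundles strictly better than the worst of them, which is a leximin improvement. Conversely, assign the bundles of a leximin improvement so that as many students as possible keep their old ones. Among the other students no bundle is both old and new, and the worst of all these bundles is old. Its holders want every new bundle, so this group objects.

\subsubsection*{PROOF OF THEOREM \ref{main}}

\begin{proof}
Proposition~\ref{exist} gives a balanced stock. Let $\nu$ be any balanced stock, with closing times $\tau$ and outcome $m$.

Suppose that $S$ objects through $m'$, and let $\nu'\in\Stk$ be the distribution of $m'$. Among the bundles held in $S$ under $m$, let $x_0$ have the latest closing time $t$. By \eqref{key}, every bundle wanted in $S$ closes strictly before $t$. Under $m'$, then, $S$ holds no bundle with closing time at least $t$. Hence $\nu'(x)\le\nu(x)$ whenever $\tau_x\ge t$, with strict inequality at $x_0$. This contradicts (B2), so $m$ is egalitarian.

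At each turn $r$ all types choose from the same set, so $m(\theta,r)\succeq_\theta m(\theta',r)$ for all $\theta,\theta'$. Integrating over $r$ gives ex-ante envy-freeness.

Finally, suppose that a feasible profile $p'\ne p$ dominates the induced profile $p$. For each $\theta$, divide $[0,1)$ into consecutive half-open intervals of lengths $p'_\theta(x)$, ordered from her best bundle to her worst. Let $m'(\theta,r)$ be the bundle whose interval contains $r$. Then $m'$ is an allocation. The same construction applied to $p$ gives $m$, since later turns bring weakly worse bundles. Stochastic dominance implies $m'(\theta,r)\succeq_\theta m(\theta,r)$ everywhere, and the preference is strict on a set of positive measure. This contradicts Proposition~\ref{guar}(a).
\end{proof}

\subsubsection*{PROOF OF THEOREM \ref{finite}}

\begin{proof}
\textbf{Step One: The Associated Continuum.}
Let $\mu$ be the empirical distribution of rankings, and use capacities $q/n$. Since an allocation exists, $\Stk$ is nonempty. Take a balanced stock $\nu$ with closing times $\tau$, and let $p_i$ be the lottery of student $i$'s type. The expected use of $g$ under $(p_i)$ is $nU_g(\nu)\le q(g)$. Call $g$ \emph{full} if equality holds.

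By Theorem~\ref{main}, these lotteries are ex-ante envy-free. They are also ordinally efficient, since averaging a dominating profile within types would give a dominating profile in the continuum. So part 3 holds for any lottery over assignments with marginals $(p_i)$.

\medskip\noindent\textbf{Step Two: Rounding.}
Start from $z_{ix}=p_i(x)$. Let $F$ be the set of pairs $(i,x)$ with $0<z_{ix}<1$, and let $w_g=\sum_{(i,x)\in F}x_g$. Call $g$ \emph{protected} if $w_g>2L$.

Suppose that $F$ is nonempty. A student who appears in $F$ appears at least twice, so at most $|F|/2$ students appear. Since $\sum_gw_g\le L|F|$, fewer than $|F|/2$ goods are protected. There is therefore a nonzero direction, supported on $F$, that preserves each student's total probability and the use of each protected good. Follow it, forwards or backwards, until another coordinate reaches $0$ or $1$. Choose between the two endpoints with the probabilities that preserve the expectation of $z$. Repeat until $F$ is empty.

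The result is a random assignment $m$ with marginals $(p_i)$, and $p_i(m(i))>0$ for every $i$. The use of a good does not change while it is protected. When it first becomes unprotected, $w_g\le2L$, and each coordinate then in $F$ ends at distance less than one from its current value. Hence
\[
\Big|\sum_i m(i)_g-nU_g(\nu)\Big|<2L\qquad\text{for all }g.
\]
Set $q^m(g)=\sum_im(i)_g$ if $g$ is full, and $q^m(g)=\max\{q(g),\sum_im(i)_g\}$ otherwise. Then $m$ is an allocation for $q^m$. Integrality gives $|q^m(g)-q(g)|\le2L-1$.

\medskip\noindent\textbf{Step Three: Ex-Post Properties.}
Since $p_i(m(i))>0$, a positive mass of students in the continuum share $i$'s ranking and bundle. So $\nu(m(i))>0$, and $m$ inherits both \eqref{key} and Proposition~\ref{guar}(d).

Suppose that $S$ objects through an allocation $m'$ for $q^m$. Let $\delta(x)$ be the number of members of $S$ who hold $x$ under $m'$, less the number who hold it under $m$. The coordinates of $\delta$ sum to zero and are negative only on the support of $\nu$. Moreover, $U_g(\delta)\le0$ for every full good, because $m$ exhausts $q^m(g)$. Thus $\nu+\varepsilon\delta\in\Stk$ for small $\varepsilon>0$.

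Let $t=\max_{i\in S}\tau_{m(i)}$. By \eqref{key}, every new bundle closes before $t$. Hence $\delta\le0$ on $\{x:\tau_x\ge t\}$, with at least one strict inequality. This contradicts (B2) and proves part 1.

For part 2, suppose that $i$ wants every bundle of some allocation for $q$. The empirical distribution of that allocation is a stock. By \eqref{key}, it puts no mass on bundles that close at or after $\tau_{m(i)}$. Since $\nu(m(i))>0$, this again contradicts (B2).
\end{proof}

\subsubsection*{PROOF OF THEOREM \ref{exact}}

\begin{proof}
Number the schedules $1,\dots,|\mathcal B|$ from worst to best, and call these numbers \emph{levels}. A list of $n$ positive integers is \emph{coverable} if some list of $n$ schedules that respects the course capacities is at least as high in every coordinate. Permuting a list preserves coverability. Split each dorm into individual beds.

\medskip\noindent\textbf{Step One: The Algorithm.}
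Each student $i$ holds a level $\ell_i$ and a bed, and is either \emph{active} or \emph{retired}. Wanting is relative to the pair she currently holds. Let $h$ be the highest level of an active student. We keep the list of levels coverable and maintain two invariants.
\begin{enumerate}
\item[(I1)] No active student wants the bed of an active student $j$ with a level below $\ell_j$.
\item[(I2)] No active student wants an empty bed with a level below $h$.
\end{enumerate}
Initially everyone is active and holds level $1$ and an arbitrary bed of her own. This is possible, and the list is coverable, because an allocation exists.

For active students $i$ and $j$, possibly equal, draw an arrow $i\to j$ if $i$ wants the pair held by $j$. Also draw an arrow, called \emph{special}, if $\ell_j=h$ and $i$ wants some empty bed with level $h$. While any student is active, perform the first of the following operations that applies.

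\emph{Trade.} If there is a directed cycle, take a shortest one. It has at most one special arrow: if $i\to j$ and $i'\to j'$ were both special, then $i\to j'$ would also be an arrow and would close a shorter cycle. Along each ordinary arrow $i\to j$, student $i$ takes $j$'s pair. Along a special arrow, she takes level $h$ and the empty bed she wants, and $j$'s old bed becomes empty. Levels are permuted, and everyone on the cycle gains. The newly occupied bed satisfies (I1) because it satisfied (I2). The newly empty bed was held at level $h$, so it satisfies (I2) because it satisfied (I1).

\emph{Raise.} If there is no cycle, choose an active student $z$ with no incoming arrow. If increasing $\ell_z$ by one leaves the list coverable, do so. No active student wanted $z$'s old pair, so (I1) persists. If $h$ increases, then $z$ was at level $h$, and (I2) persists because no special arrow entered $z$.

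\emph{Retire.} Otherwise retire $z$, who keeps her level and bed. Both invariants persist, since $h$ cannot increase.

No operation hurts anyone, and each trade or raise helps someone. So all students retire within $n|\X|+n$ operations.

\medskip\noindent\textbf{Step Two: Feasibility.}
The final levels are covered by some feasible list of schedules. Suppose that this list gave some student $z$ more than her final level. After $z$ retired, the other levels were only permuted or raised. A permutation of the same list would therefore have covered a raise for $z$ when she retired, a contradiction. So the final levels themselves respect course capacities, and the final pairs form an allocation $m$.

\medskip\noindent\textbf{Step Three: No Group Objects.}
Suppose that $S$ objects through $m'$. Assign beds under $m'$ so that students outside $S$ keep their final beds. Let $z$ be the first member of $S$ to retire. In what follows, the active set $A\supseteq S$, the levels, the arrows and the empty beds all refer to the moment just before $z$ retires.

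Students outside $A$ have the same pairs under $m'$ as at that moment. For $i\in A$, we claim that either some active student wants $m'(i)$ at that moment, or $i\ne z$ and $m'$ gives her the level and bed she then holds. If $i\in S$, then a member of $S$ wants $m'(i)$ at the end, and hence also at that moment. If $i\notin S$, then $m'(i)=m(i)$, and she either improves later or never moves again. This proves the claim.

Consider the level $b$ and the bed that $m'$ gives to a student in $A$. By the claim, there are three cases.
\begin{itemize}
\item The bed belongs to an active student $j\ne z$. Then $b\ge\ell_j$, either by (I1) or because it is $j$'s own pair.
\item The bed belongs to $z$. Then $b>\ell_z$, by (I1) and because no arrow enters $z$.
\item The bed is empty. Then $b\ge h$ by (I2). Also $b>\ell_z$: this is immediate if $\ell_z<h$, and if $\ell_z=h$ it holds because no special arrow enters $z$.
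\end{itemize}
The number of empty beds that $m'$ fills equals the number of active students' beds that it leaves unused. Match these two sets of beds arbitrarily. Each $j\in A$ is now associated with a different student's schedule under $m'$, namely the one attached to $j$'s bed or to its match. That schedule has level at least $\ell_j$, and strictly more if $j=z$. So a raise for $z$ was coverable, which contradicts her retirement.
\end{proof}

\subsubsection*{PROOF OF PROPOSITION \ref{paired}}

\begin{proof}
Write $m(i)=(c_i,d_i)$. Draw an arrow $i\to j$ if $i$ prefers $c_j$ to $c_i$, or if $j$ prefers $d_i$ to $d_j$. In either case one of the two wants $(c_j,d_i)$. If there were a directed cycle, its members could object by giving $(c_j,d_i)$ to $i$ along each arrow $i\to j$ of the cycle. The graph is therefore acyclic, and we can order the students so that $j$ precedes $i$ whenever $i\to j$.

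In this order, no student prefers the course of a later student to her own. By Pareto efficiency, she does not prefer a course with an empty seat either. By induction along the order, serial dictatorship gives each student $i$ the course $c_i$. Likewise, no student prefers the dorm of an earlier student or a dorm with an empty bed. So serial dictatorship in the opposite order gives her $d_i$.
\end{proof}

\subsubsection*{PROOF OF COROLLARY \ref{cor}}

\begin{proof}
For the first claim, apply Theorem~\ref{finite} with $L=2$, and then apply Propositions~\ref{guar}(a) and~\ref{paired} at the adjusted capacities.

For the second claim, apply Theorem~\ref{exact} with $\mathcal B$ as the commonly ranked market. A list is then coverable exactly when, for each $t$, the number of its entries that are at least $t$ does not exceed the total capacity of goods of level at least $t$. Each operation of the algorithm thus takes polynomial time, as does ordering the acyclic graph in the proof of Proposition~\ref{paired}.
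\end{proof}

\end{document}
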